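\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Ppoly}{\mathsf{P/poly}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\poly}{poly}

\title{Recurrence versus Invariance: An Exponential Gap Between Finite-Precision Safety Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recurrent Control Barrier Functions (RCBFs) certify safety by asking trajectories to return to a set rather than remain in it. Since the returning trajectories sweep out a control invariant set, it has been unclear whether this relaxation saves anything in principle. We show that the saving can be exponential. We construct smooth $n$-dimensional control-affine systems, with as few as one input, for which the signed distance to a cube gives an RCBF with horizon $O(n)$. Yet every Control Barrier Function (CBF) whose margin is at least $2^{-n}$ times its Lipschitz constant is expensive to evaluate, however it is represented and whichever nonempty set it certifies. For a family of black-box systems, it needs $\Omega(2^{n/4})$ bits of storage or queries to the dynamics. For an explicit family, it needs superpolynomial circuits unless $\NP\subseteq\Ppoly$. This hypothesis is the exact one: efficiently computable, robustly recurrent sets with polynomially bounded parameters can always be converted into efficient Lipschitz CBFs if and only if $\NP\subseteq\Ppoly$. Up to factors polynomial in the horizon and the inverse precision, the lower bounds extend to RCBFs with a shorter horizon and to disturbance-tolerant safety filters with short plans and little memory.
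\end{abstract}

\section{Introduction}
Most proofs that a control system can avoid failure forever exhibit a control invariant set. Hamilton-Jacobi (HJ) reachability computes the largest one~\cite{mitchell}, and Control Barrier Functions (CBFs) describe smaller ones~\cite{ames}. Both become costly as the dimension grows, and much effort has gone into better representations of the set. It is natural to ask how much of this cost is due to safety itself, and how much to insisting on invariance.

Recurrence offers a way to pose the question. It lets trajectories leave a set, provided they come back within a horizon $\tau$, and it has been used to study stability~\cite{siegelmann}, data rates~\cite{sibai} and safety~\cite{shen}. Liu and Mallada~\cite{liu} brought it to safe control through Recurrent Control Barrier Functions (RCBFs), and showed that a signed distance can serve as one. However, the union of the returning trajectories is itself control invariant~\cite[Prop.~2]{song}. When the return is produced by a state feedback, backup CBFs evaluate an invariant set by simulation~\cite{chen}. One might therefore suspect that any simple RCBF can be turned into a moderately simple CBF.

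In this paper we show that this is false, and we identify the obstruction. Our results are as follows.
\begin{enumerate}
\item \emph{Separation.} There are smooth systems, with a dimension-free Lipschitz constant, for which a cube is robustly recurrent with horizon $O(n)$, but every $1$-Lipschitz CBF with margin at least $2^{-n}$ is large (Theorem~\ref{th:sep}). The bound is $\Omega(2^{n/4})$ and unconditional when the dynamics are accessed as a black box. For explicit dynamics it is superpolynomial unless $\NP\subseteq\Ppoly$. The CBF need not certify the cube. The bound applies as soon as it certifies one state.
\item \emph{Horizon and memory.} With $\Theta(n)$ inputs, shortening the horizon by a constant already makes the distance to every nonempty safely recurrent set hard to approximate, in the same two senses and up to a factor $\tau$ (Corollary~\ref{cor:horizon}). In the black-box family, a disturbance-tolerant controller with short plans, polynomial size and inverse-polynomial precision needs $\Omega(n)$ bits of memory (Theorem~\ref{th:control}).
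\item \emph{Characterization.} For efficiently computable systems with polynomially bounded parameters, robust recurrence can always be converted into an efficient Lipschitz CBF if and only if $\NP\subseteq\Ppoly$ (Theorem~\ref{th:iff}).
\end{enumerate}

The gap comes from the feature that~\cite{liu} adds to recurrent barriers: the input is chosen once, at the start of an excursion. It can therefore use information that the plant dissipates along the way. An invariant set must justify each intermediate state without that information, and recovering it can be as hard as any search problem.

Section~\ref{sec:pre} fixes definitions and reviews earlier lower bounds. Section~\ref{sec:system} constructs the systems and their RCBF. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:converse} proves the characterization. Section~\ref{sec:end} discusses the scope of the results.

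\paragraph*{Notation}
$\|\cdot\|$ is the maximum norm, $d$ the induced distance, and $\B_r(x)$ the closed ball, which is a cube. A coordinate may be an angle with integer period, measured by arc length. We write $h_{\ge c}:=\{x: h(x)\ge c\}$. The map $\sgn$ acts coordinatewise, with $\sgn 0=1$. Throughout, $\eps=2^{-p}$ with $p\ge0$ an integer. The \emph{reading} of $x$ at precision $\eps$ is the nearest point of $\eps\mathbb Z^n$, with a fixed rule for ties.

\section{Preliminaries and Related Work}\label{sec:pre}
\subsection{Problem Statement}
We study systems
\begin{equation}\label{eq:sys}
\dot x=F(x,u),\qquad u\in U:=[-1,1]^m,
\end{equation}
with $F$ affine in $u$ and measurable inputs. Solutions are denoted by $\phi(t,x,u)$. The state must remain in a compact set $K=\ell_{\ge0}$, where $\ell$ is $1$-Lipschitz.

\begin{assumption}[Regularity]\label{as:reg}
System~\eqref{eq:sys} is forward complete. On a box $\X$ with integer corners that contains the unit neighborhood of $K$, the field $F$ is bounded by $M\ge1$ and is $L$-Lipschitz in $x$, with $L\ge 1$.
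\end{assumption}

A trajectory is \emph{safe} if it stays in $K$ for all $t\ge0$, and a state is safe if a safe trajectory starts there. A \emph{$\delta$-trajectory} is an absolutely continuous path with $\|\dot x-F(x,u)\|\le\delta$ almost everywhere.

\begin{definition}[Safe Recurrence]
A closed set $S$ is \textbf{safely $\tau$-recurrent} if from every $x\in S$ there is a safe trajectory that meets $S$ during every closed time interval of length $\tau$.
\end{definition}

For $\tau=0$ these are the closed control invariant subsets of $K$.

\subsection{Barrier Functions}
We normalize barrier functions by their Lipschitz constant.

\begin{definition}[RCBF and CBF]\label{def:barrier}
Let $h:\X\to\mathbb R$ be $1$-Lipschitz with $h_{\ge0}\neq\emptyset$. Let $c\in(0,1]$ and $\alpha>0$, and consider the condition
\begin{equation}\label{eq:barrier}
\phi([0,t],x,u)\subseteq K,\qquad e^{\alpha t}h(\phi(t,x,u))\ge h(x).
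\end{equation}
Then $h$ is an \textbf{RCBF} with horizon $\tau$ and margin $c$ if every $x\in h_{\ge-c}$ has an input satisfying~\eqref{eq:barrier} for some $t\in(0,\tau]$. It is a \textbf{CBF} with margin $c$ if every such $x$ has an input satisfying~\eqref{eq:barrier} for all $t\ge0$.
\end{definition}

In~\cite{liu}, the first half of~\eqref{eq:barrier} is replaced by the requirement that $h_{\ge0}$ miss a backward reachable tube of the unsafe region. That requirement provides an input that avoids the unsafe region, but not necessarily the one that returns. We ask one input to do both, and our examples meet either definition.

Our lower bounds use only that $h_{\ge0}$ and $h_{\ge-c}$ are safely recurrent. They therefore hold for any rate function in place of $\alpha$. By the viability theorem~\cite{aubin}, they also cover differentiable CBFs that satisfy the usual class-$\mathcal K$ inequality~\cite{ames} on $h_{\ge-c}\subseteq K$. Our examples will have the following stronger property.

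\begin{definition}[Robust Recurrence]\label{def:robust}
Let $h$ be $1$-Lipschitz and $\delta\in(0,1]$. A nonempty set $h_{\ge0}$ is \textbf{$(\tau,\delta)$-robustly recurrent} if every $x\in h_{\ge-\delta}$ has an input $u$ and a time $t\in[1,\tau]$ such that all $\delta$-trajectories from $x$ under $u$ satisfy $\ell\ge\delta$ on $[0,t]$ and $h\ge0$ at time $t$.
\end{definition}

\subsection{Size of a Certificate}
We measure the size of a procedure in two models.
\begin{itemize}
\item In the \emph{circuit model}, a procedure is a Boolean circuit of fan-in two. Its size is its number of gates, counting inputs and outputs. The class $\Ppoly$ consists of the problems with polynomial-size circuits~\cite{arora}.
\item In the \emph{black-box model}, a procedure is a program that may query $F$ and $\ell$ at points of its choice. Its size is the larger of its length in bits and its number of queries per run. Computation is free.
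\end{itemize}
In both models the procedure may be tailored to the system by unlimited offline work. Tables, polynomials, neural networks and simulation-based barriers are all covered.

The \emph{size of a barrier} $h$ with margin $c$ is the least size of a procedure that evaluates $h$ within $c/4$ on readings of precision $\eps\in(c/8,c/4]$. We will prove lower bounds for a much weaker object.

\begin{definition}[Certificate]\label{def:cert}
An \textbf{$(\eps,\tau)$-certificate} is a procedure that accepts or rejects readings of precision $\eps$ in $\X$, such that:
\begin{itemize}
\item[(C1)] every accepted reading is within distance $1$ of a safe state;
\item[(C2)] along some safe trajectory, the reading is accepted at least once in every closed time interval of length $\tau$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:cert}
(i) An RCBF of size $s$, horizon $\tau$ and margin $c$ yields an $(\eps,\tau)$-certificate of size $O(s+p)$ with $\eps\in(c/8,c/4]$. The same holds for a CBF, with $\tau=0$.

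(ii) Let $S\ne\emptyset$ be safely $\tau$-recurrent. A procedure of size $s$ that evaluates $d(\cdot,S)$ within $1/4$ on readings of precision $1/4$ yields a $(1/4,\tau)$-certificate of size $O(s)$.
\end{lemma}
\begin{proof}
(i) By~\eqref{eq:barrier}, every point of $h_{\ge0}$ returns to $h_{\ge0}$ through $K$ within time $\tau$, and likewise for $h_{\ge-c}$. A maximal concatenation of returns lasts forever. Indeed, if the return times accumulate, the limit state lies in the closed set and the concatenation can resume. Both sets are thus safely $\tau$-recurrent, with $\tau=0$ for a CBF. Accept when the computed value is at least $-c/2$. Readings of points of $h_{\ge0}$ are then accepted, and accepted readings lie in $h_{\ge-c}$.

(ii) Use the same test with $h=-d(\cdot,S)$ and $c=1$.
\end{proof}

\subsection{Earlier Lower Bounds}
Converse theorems~\cite{mestres} and topological obstructions~\cite{desa} concern whether a CBF exists, not its size. Checking control invariance of a given polytope is coNP-complete~\cite{villanueva}, and sample-based reachability has exponential sample complexity~\cite{tabbara}. Neither result excludes some other small certificate.

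The closest precedents are in discrete verification and planning. There, $k$-induction can be more concise than ordinary induction within a fixed logical language~\cite{jovanovic}. Small Craig interpolants would imply small circuits for $\NP\cap\mathsf{coNP}$~\cite{mundici}, and succinct decision processes have no small optimal policies unless complexity classes collapse~\cite{liberatore}. To our knowledge, no earlier result separates recurrence from all representations of invariance for a control system.

We borrow several tools. Clocked registers in an ODE go back to Branicky~\cite{branicky}. The contrast between keeping a preimage and recovering it is that of one-way functions~\cite{arora}. Lemma~\ref{lem:random} is an elementary direct product bound in the spirit of~\cite{nisan}, and Section~\ref{sec:converse} uses a standard finite abstraction~\cite{tabuada}.

\section{A System with a Recurrent Cube}\label{sec:system}
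The plant below repeats one cycle. It computes a digest of a binary word and lets the word decay. It then requires the controller to supply a word with the same digest.

\subsection{Construction}
Fix integers $k\ge m\ge1$ and $W\ge5$, and arbitrary maps
\[
f:\{\pm1\}^k\to\{\pm1\}^{k+1},\qquad g:\{\pm1\}^{k+1}\to\{\pm1\}^{k}.
\]
Put $\nu=\lceil k/m\rceil$ and $P=W+6\nu+26$. The state $x=(\theta,v,y)$ consists of a phase $\theta\in\mathbb T=\mathbb R/P\mathbb Z$, a word register $v\in\mathbb R^k$ and a digest register $y\in\mathbb R^{k+1}$. Thus $n=2k+2$. Divide $\mathbb T$ into consecutive arcs with the following lengths:
\begin{center}\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{|c|c|c|c|c|c|c|}\hline
idle & nudge & digest & forget & answer & check & load\\\hline
$12$ & $3\nu$ & $5$ & $W$ & $3\nu$ & $4$ & $5$\\\hline
\end{tabular}
\end{center}
The idle arc is centered at $0$, and $\theta_c$ is the center of the check arc.

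Let $\zeta$ be the smooth step that equals $0$ for $t\le0$, equals $1$ for $t\ge1$, and equals $(1+e^{1/t-1/(1-t)})^{-1}$ in between. It satisfies $0\le\zeta'\le2$ and $\zeta(t)+\zeta(1-t)=1$. For an arc $J$, the window $a_J(\theta):=\zeta(d(\theta,\mathbb T\setminus J))$ then has integral $|J|-1$. Set $\sat(t):=2\zeta(\frac{t+1}{2})-1$, applied coordinatewise. It equals $\sgn t$ for $|t|\ge1$.

To extend $f$ to real arguments, let
\begin{align*}
\mu(v)&:=-\tfrac14\log_n\textstyle\sum_i n^{-4|v_i|},\\
\tilde f(v)&:=\zeta\big(2\mu(v)-\tfrac12\big)\,f(\sgn v).
\end{align*}
The function $\mu$ is $1$-Lipschitz, and $0\le\min_i|v_i|-\mu(v)\le\frac14$. Hence $\tilde f$ vanishes when $\min_i|v_i|\le\frac14$ and equals $f(\sgn v)$ when $\min_i|v_i|\ge1$. It is smooth and $4$-Lipschitz. Define $\tilde g$ in the same way.

Split $v$ into $\nu$ blocks of at most $m$ coordinates. Split each of the nudge and answer arcs into $\nu$ slots of length $3$. In the $i$th slot $J$ of either arc, let $G(\theta)u$ equal $a_J(\theta)u$ on the $i$th block, ignoring surplus inputs. Let it be zero on all other blocks and at all other phases. The dynamics are
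\begin{equation}\label{eq:plant}
\begin{aligned}
\dot\theta&=1,\\
\dot v&=G(\theta)u-a_{\rm forget}\,v+a_{\rm load}\,\big(4\tilde g(y)-v\big),\\
\dot y&=a_{\rm digest}\big(4\tilde f(v)-y\big)+a_{\rm forget}\big(4\sat(y)-y\big).
\end{aligned}
\end{equation}

For the constraint, let $\psi(v,y):=\min\{2,\min_i|v_i|,\frac12\min_i|y_i|\}$ if $f(\sgn v)=\sgn y$, and $\psi:=0$ otherwise. This function vanishes on the coordinate hyperplanes, so it is $1$-Lipschitz. Set
\[
\ell(x):=\min\big\{10-\|(v,y)\|,\ \max\{d(\theta,\theta_c),\psi(v,y)\}-1\big\}.
\]
Thus a state of $K$ with $d(\theta,\theta_c)<1$ satisfies
\begin{equation}\label{eq:check}
f(\sgn v)=\sgn y,\qquad \min_i|y_i|\ge2 .
\end{equation}
The field is smooth. At most one window is active at a time, so Assumption~\ref{as:reg} holds on $\X=\{\|(v,y)\|\le11\}$ with $M=15$ and $L=50$, whatever $f$, $g$ and $n$ are.

\subsection{Signed Distance to the Cube: a Valid RCBF}
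For $x=(\theta,v,y)\in\B_6(0)$, with $\theta\in[-6,6]$, let $\xi=\sgn v$. The \emph{replay input} of $x$ lasts $P-\theta$ time units. It equals the $i$th block of $\xi$ at the times when the undisturbed phase is in an $i$th slot, and is arbitrary otherwise. For $m=k$ one may take the constant input $u=\sgn v$.

\begin{theorem}[Recurrence of the Cube]\label{th:cube}
Let $\tau=P+6$ and $\delta=1/(400P)$. For $x\in\B_6(0)$, every $\delta$-trajectory of~\eqref{eq:plant} that starts in $\B_\delta(x)$ and uses the replay input of $x$ satisfies $\ell\ge\frac12$ throughout and ends in $\B_{4.3}(0)$.

Consequently, $\B_5(0)$ is $(\tau,\delta)$-robustly recurrent. Its negated signed distance $h(x)=5-\|x\|$ is an RCBF with horizon $\tau$, margin $1$ and size $O(n+\log P)$.
\end{theorem}
\begin{proof}
The phase differs from its undisturbed value by at most $\delta(P+7)\le1/200$. Use it as the independent variable. In $\X$, the registers then obey~\eqref{eq:plant} up to an additive error of at most $16\delta/(1-\delta)\le17\delta$, over a phase interval of length at most $2P$.

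A coordinate of $v$ can also receive a wrong input, but only within $1/200$ of one of its four slot ends, where the gain is at most $1/100$. Including the initial offset, the total error injected into any register coordinate is at most $0.085+0.0004+\delta<0.1$. In each step below, the coordinate either integrates the input or relaxes linearly to a constant, so this error is not amplified. Put $\eta=f(\xi)$.
\begin{itemize}
\item After the nudge arc, and throughout the digest arc, $\xi_iv_i\in[1.9,8.1]$. Hence $\tilde f(v)=\eta$.
\item After the digest arc, $\|y-4\eta\|\le10e^{-4}+0.1<0.3$. This bound gives $\sat(y)=\eta$, so it persists to the end.
\item After the forget arc, $\|v\|\le8e^{1-W}+0.1<0.3$. On the check arc, likewise, $\|v-2\xi\|<0.3$, and hence $\psi\ge1.7$.
\item After the load arc, $\|v-4g(\eta)\|\le6.3e^{-4}+0.1<0.3$.
\end{itemize}
The registers never exceed $8.1$ in norm, so $\ell\ge\frac12$ throughout. The final state lies in $\B_{4.3}(0)$, where $h\ge0.7$. The duration satisfies $P-6\le t\le\tau$, so $0.7e^{t}\ge5\ge h(x)$. This is~\eqref{eq:barrier} with $\alpha=1$. Evaluating $h$ takes one maximum of $n$ numbers, all but one of which have $O(1)$ bits.
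\end{proof}

Neither the RCBF nor its input depends on $f$ or $g$.

\section{Lower Bounds for Invariance}\label{sec:lower}
\subsection{Behavior of Safe Trajectories}
We first show that no choice of input preserves the word at finite precision. Assume $W\ge2p+10$. Let $J_p$ be the set of phases whose position along the forget arc, measured from its start, lies in $[2p+8,W-1]$. Write $q(\theta,\eta):=(\theta,0,4\eta)$.

\begin{lemma}\label{lem:blank}
System~\eqref{eq:plant} has the following properties.
\begin{itemize}
\item[(i)] Suppose a trajectory has $\|v-4\xi\|\le\frac12$ at phase $0$, for some $\xi\in\{\pm1\}^k$, and stays in $K$ for one revolution. Then it is within $\eps^2/128$ of $q(\theta,f(\xi))$ while $\theta\in J_p$, and it ends the revolution with $\|v-4g(f(\xi))\|\le\frac12$.
\item[(ii)] Every safe trajectory meets the hypothesis of (i) at some time.
\item[(iii)] If $\eta\in\{\pm1\}^{k+1}$ is not in the range of $f$ and $\theta\in J_p$, then no state in $\B_1(q(\theta,\eta))$ is safe.
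\end{itemize}
\end{lemma}
\begin{proof}
(i) The nudge arc moves each coordinate by at most $2$, so afterwards $\xi_iv_i\in[1.5,6.5]$. The digest arc therefore ends with $\|y-4f(\xi)\|\le14e^{-4}<\frac12$. On the forget arc the input has no effect, and both $v$ and $y-4f(\xi)$ decay at rate $a_{\rm forget}$. At position $\sigma\ge2p+8$ their norms are at most
\[
6.5\,e^{1-\sigma}\le6.5\,e^{-7}e^{-2p}\le\eps^2/128 .
\]
On the load arc $\tilde g(y)=g(f(\xi))$, so $v$ ends within $14e^{-4}$ of $4g(f(\xi))$.

(ii) At phase $\theta_c$, \eqref{eq:check} gives $\tilde g(y)=g(\sgn y)$. The register $y$ is constant from then until phase $0$. At that phase $\|v-4g(\sgn y)\|\le14e^{-4}$.

(iii) Such a state has its phase in the forget arc and $\|y-4\eta\|\le1$. Under any input, $\sgn y=\eta$ until phase $\theta_c$, where~\eqref{eq:check} fails.
\end{proof}

We now choose $f$ and $g$ so that every safe trajectory meets every instance of a search problem. Let $k=2j$, so that $n=4j+2$, and identify $j$-bit words with $0,\dots,2^j-1$. Let $V(z,w)\in\{0,1\}$ be any predicate on pairs of words. Call $z$ \emph{solvable} if $V(z,w)=1$ for some \emph{witness} $w$. Let $C(V)$ be the least size of a procedure that decides solvability. In the black-box model, this procedure may query $V$. Define
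\begin{align*}
f(z,w)&:=\begin{cases}(+1,z,0),&V(z,w)=1,\\(-1,z,w),&V(z,w)=0,\end{cases}\\
g(a,z,w)&:=\begin{cases}(z,w+1),&a=-1,\ w<2^j-1,\\(z+1\bmod 2^j,\,0),&\text{otherwise}.\end{cases}
\end{align*}
Denote the resulting system by $\Sigma_V$. A query to its $F$ or $\ell$ can be answered with one query to $V$.

The digest $\eta_z:=(+1,z,0)$ is in the range of $f$ exactly when $z$ is solvable. Iterating $g\circ f$ leads from any $(z,w)$ to $(z+1,0)$. From $(z,0)$, it scans $w=0,1,\dots$ until it meets a witness or runs out of words. Parts (i) and (ii) of Lemma~\ref{lem:blank} therefore give the following.

\begin{lemma}\label{lem:tour}
For every solvable $z$, every safe trajectory of $\Sigma_V$ has a revolution as in Lemma~\ref{lem:blank}(i) with $f(\xi)=\eta_z$.
\end{lemma}

\subsection{Size of Barrier Functions}
\begin{theorem}[Certificates Decide Solvability]\label{th:main}
Let $0\le\tau'\le W-2p-10$. In either model, if $\Sigma_V$ has an $(\eps,\tau')$-certificate of size $s$, then
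\[
C(V)=O\big((s+n)P/\eps\big).
\]
If $\tau'=0$, then $C(V)=O\big(s+n+\log(P/\eps)\big)$.
\end{theorem}
\begin{proof}
We claim that $z$ is solvable if and only if the certificate accepts $q(\theta,\eta_z)$ for some $\theta\in J_p\cap\eps\mathbb Z$.

If $z$ is not solvable, all these points are rejected, by Lemma~\ref{lem:blank}(iii) and (C1).

If $z$ is solvable, apply Lemma~\ref{lem:tour} to the trajectory in (C2). During the resulting passage through $J_p$, its registers are within $\eps^2/128<\eps/2$ of $(0,4\eta_z)$. Since $J_p$ has integer endpoints, each reading is $q(\theta,\eta_z)$ for some $\theta\in J_p\cap\eps\mathbb Z$. The passage lasts $W-2p-9>\tau'$, so one of these readings is accepted.

Solvability is thus decided by at most $P/\eps$ runs of the certificate. The input bits of each run are constants, bits of $z$, or their negations. If $\tau'=0$, every reading along the trajectory is accepted, so one run at an endpoint of $J_p$ suffices.
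\end{proof}

In the black-box model, hard predicates exist unconditionally.

\begin{lemma}\label{lem:random}
For all large $j$ there is a predicate $V_{\rm rand}$ with $C(V_{\rm rand})>2^j/16$ in the black-box model.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

For an explicit family, let $V_{\rm sat}(z,w)=1$ when $z$ encodes, with padding, a 3-CNF formula that the assignment $w$ satisfies. Then $F$ and $\ell$ can be evaluated in polynomial time. We can now state the separation.

\begin{theorem}[Separation]\label{th:sep}
Let $n=4j+2$, $1\le m\le2j$ and $W=4n$. Each system $\Sigma_V$ has an RCBF with margin $1$, horizon $O(n)$ and size $O(n)$. In contrast, the least size of a CBF with margin at least $2^{-n}$ is:
\begin{itemize}
\item[(i)] $\Omega(2^{n/4})$ in the black-box model, for $V=V_{\rm rand}$;
\item[(ii)] not polynomially bounded in the circuit model, for $V=V_{\rm sat}$, unless $\NP\subseteq\Ppoly$;
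\item[(iii)] $2^{\Omega(n/\log n)}$ in the circuit model, for $V=V_{\rm sat}$, if 3-SAT with $N$ variables and $O(N)$ clauses requires circuits of size $2^{\Omega(N)}$.
\end{itemize}
\end{theorem}
\begin{proof}
The RCBF is given by Theorem~\ref{th:cube}. By Lemma~\ref{lem:cert}(i), a CBF of size $s$ yields an $(\eps,0)$-certificate with $p\le n+2$. For $n\ge7$ we have $W\ge2p+10$, so Theorem~\ref{th:main} gives $C(V)=O(s+n)$. Now (i) follows from Lemma~\ref{lem:random}, and (ii) from the $\NP$-completeness of 3-SAT. For (iii), note that a formula with $N$ variables and $O(N)$ clauses fits in $j=O(N\log N)$ bits.
\end{proof}

The assumption in (iii) is a nonuniform form of the exponential time hypothesis~\cite{ipz}.

Liu and Mallada observed numerically that computation grows quickly as $\tau$ decreases~\cite{liu}. In the worst case, a small decrease is already enough to rule out every small certificate.

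\begin{corollary}[Dependence on the Horizon]\label{cor:horizon}
Let $m=2j$, let $\tau\ge52$ be an integer, and let $W=\tau-38$. Then $\B_5(0)$ is safely $\tau$-recurrent for $\Sigma_V$. In either model:
\begin{itemize}
\item[(i)] evaluating within $1/4$ the distance to any nonempty safely $(\tau-52)$-recurrent set requires size $\Omega(C(V)/\tau)-O(n)$;
\item[(ii)] every RCBF with margin $c$ and horizon at most $\tau-54-2\log_2(1/c)$ has size $\Omega(c\,C(V)/\tau)-O(n+\log(1/c))$.
\end{itemize}
\end{corollary}
\begin{proof}
Here $\nu=1$ and $P+6=\tau$. Combine Theorem~\ref{th:cube}, Lemma~\ref{lem:cert} and Theorem~\ref{th:main}, with $p=2$ for (i) and $p<\log_2(1/c)+3$ for (ii).
\end{proof}

For $\tau=52$, the Lipschitz constant, the horizon and the disturbance tolerance are all absolute constants. Part (i) then applies to every nonempty closed control invariant subset of $K$, with no margin assumption.

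\subsection{Size of Safety Filters}
A controller might be safe without representing any set, so we treat controllers directly.

\begin{definition}[Digital Controller]
A \textbf{digital controller} with precision $\eps$, horizon $\tau'$ and memory $b$ is a procedure that maps a reading and a $b$-bit word to a new $b$-bit word and a plan. The plan is a piecewise constant input of duration in $[\eps,\tau']$, whose breakpoints and duration are multiples of $\eps$. It is applied in open loop, and the controller is then called again. The controller is \textbf{safe from $x$ for time $T$} if, for some initial word, all closed-loop $\eps$-trajectories from $x$ stay in $K$ up to time $T$.
\end{definition}

A sampled safety filter that depends only on the current state and a fixed nominal input is the case $b=0$. By Theorem~\ref{th:cube}, for $\eps\le\delta$ the replay input is a digital controller with horizon $P+6$, no memory and size $\poly(n,\log(P/\eps))$. It is safe forever from the whole cube.

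\begin{theorem}[Controllers Invert the Digest]\label{th:control}
Consider a digital controller of size $s$ for~\eqref{eq:plant}, with $\tau'\le W-2p-10$. In the circuit model, assume that $f$ and $g$ have polynomial-size circuits. Then there is a procedure of size $s':=2^b s\poly(n,P,1/\eps)$ such that:
\begin{itemize}
\item[(i)] it finds a preimage of $f(\xi)$ whenever the controller is safe from $(0,4\xi,0)$ for time $P$;
\item[(ii)] for $\Sigma_V$, if the controller is safe forever from even one state, it finds a preimage of $\eta_z$ exactly when $z$ is solvable. In that case $C(V)=O(s')$.
\end{itemize}
\end{theorem}
\begin{proof}
Given $\eta$, the procedure tries every memory word and every $\theta'\in J_p\cap(\eps^2/128)\mathbb Z$. For each pair it simulates the closed loop from $q(\theta',\eta)$, beginning with a call to the controller. It uses Euler steps of length $\eps/2048$, with $F$ evaluated within $\eps/4$, and abandons a run that leaves $\X$. At the first node with $d(\theta,\theta_c)<1$, it outputs $\sgn v$ if $f(\sgn v)=\eta$. This procedure has the stated size, and anything it outputs is a preimage. While its nodes lie in $K$, each Euler polygon is an $\eps$-trajectory, because
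\[
\eps/4+L(M+1)\eps/2048<\eps .
\]

Consider the undisturbed closed-loop trajectory during a revolution with digest $\eta$. Lemma~\ref{lem:blank}(i) provides this revolution in case (i), and Lemma~\ref{lem:tour} provides it in case (ii) when $z$ is solvable. Since $J_p$ is longer than $\tau'$, the controller is called at a time $t_1$ when the phase is in $J_p$. For one of the phases $\theta'$ tried, $e:=q(\theta',\eta)-x(t_1)$ has norm at most $\eps^2/128$.

On $[t_1-\eps,t_1]$, replace $x(t)$ by $x(t)+e\,(t-t_1+\eps)/\eps$. This requires a disturbance of at most $\|e\|/\eps+L\|e\|<\eps$. It changes no earlier reading, since calls are at least $\eps$ apart. Continue from $q(\theta',\eta)$ along the Euler polygon for the memory word held at $t_1$. The result is a closed-loop $\eps$-trajectory from the original initial state, so it stays in $K$. By~\eqref{eq:check}, this run outputs a preimage.
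\end{proof}

For $V_{\rm rand}$ and $W=4n$, part (ii) gives
\[
b+\log_2 s+O(p+\log n)\ge n/4 .
\]
Predictive filters commonly retain their last verified plan~\cite{wabersich,agrawal}. The bound shows that, in general, such memory cannot be replaced by a polynomial amount of precomputation and online simulation.

Part (i) shows that failure need be neither rare nor slow. Suppose $f$ is one-way against polynomial-size circuits, and $s$, $2^b$, $W$ and $1/\eps$ are polynomial in $n$. Then, from all but a negligible fraction of the states $(0,4\xi,0)$, a disturbance of size $\eps$ defeats the controller within one revolution.

\section{From Recurrence to Invariance}\label{sec:converse}
We now show that the complexity hypothesis in Theorem~\ref{th:sep}(ii) is necessary. A family of functions indexed by $n$ is \emph{efficient} if, for every $\eps$, circuits of size $\poly(n,1/\eps)$ evaluate it within $\eps$ on readings of precision $\eps$. A family of systems~\eqref{eq:sys} is efficient if $F$ and $\ell$ are efficient and $m$, $L$, $M$ and $\max_{x\in\X}\|x\|$ are polynomially bounded.

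\begin{theorem}[Characterization]\label{th:iff}
The following are equivalent.
\begin{itemize}
\item[(a)] $\NP\subseteq\Ppoly$.
\item[(b)] Whenever an efficient family of systems has $(\tau,\delta)$-robustly recurrent sets $h_{\ge0}$, with $h$ efficient and $\tau,1/\delta\le\poly(n)$, it has efficient CBFs $h^*$ with margin $1/\poly(n)$ and $h^*_{\ge0}\supseteq h_{\ge0}$.
\item[(c)] Statement (b) holds without the requirement $h^*_{\ge0}\supseteq h_{\ge0}$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (b) implies (c). By Theorem~\ref{th:cube}, the systems of Theorem~\ref{th:sep}(ii) meet the hypothesis of (c), so (c) implies (a). It remains to show that (a) implies (b).

\smallskip\noindent\textbf{Step 1: A finite abstraction.}
Let $\rho=\delta/4$. Let $\Delta$ and $r$ be the largest powers of two with
\[
\Delta\le\rho/(32LM),\qquad r\le\rho\Delta/8 .
\]
Grid $\X$ and $U$ with mesh $r$. Let $\hat F$, $\hat\ell$, $\hat h$ be circuit approximations within $r$ on these grids. A grid state $x^+$ is a \emph{successor} of the grid pair $(x,a)$ if
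\[
\|x^+-x-\Delta\hat F(x,a)\|\le\rho\Delta .
\]
Call a word $a_0\dots a_{I-1}$ of grid inputs, with $1\le I\le\tau/\Delta$, \emph{good for $x$} if two conditions hold. Every partial or complete successor path from $x$ under this word has $\hat\ell\ge\delta/2$ at all its nodes. Every complete path ends with $\hat h\ge-\delta/2$. Let $\mathcal G$ be the set of pairs $(x,a_0)$ such that $a_0$ begins a word that is good for $x$.

\smallskip\noindent\textbf{Step 2: Every grid state with $\hat h\ge-\delta/2$ has a good word.}
Such a state $x$ lies in $h_{\ge-\delta}$. Take $u$ and $t$ from Definition~\ref{def:robust}, and let $I=\lfloor t/\Delta\rfloor$. Let $\bar u_i$ be the mean of $u$ on $[i\Delta,(i+1)\Delta]$, and let $a_i$ be a nearest grid input. Given a successor path $(x_i)$, define for $\sigma\in[0,\Delta]$
\[
\gamma(i\Delta+\sigma):=x_i+\int_{i\Delta}^{i\Delta+\sigma}F(x_i,u(t'))\,dt'+\sigma e_i,
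\]
where $e_i:=(x_{i+1}-x_i)/\Delta-F(x_i,\bar u_i)$. Since $F$ is affine in $u$, the path $\gamma$ passes through the nodes.

If $x_i\in K$, then $\|e_i\|\le\rho+r+Mr\le2\rho$ and $\|\gamma-x_i\|\le2M\Delta$ on the $i$th step. On that step, therefore,
\[
\|\dot\gamma-F(\gamma,u)\|\le2\rho+2LM\Delta\le\delta .
\]
By induction on $i$ and Definition~\ref{def:robust}, $\gamma$ is a $\delta$-trajectory and $\ell(x_i)\ge\delta$ for all $i$. Extending $\gamma$ without disturbance to time $t$ gives $h(x_I)\ge-M\Delta$. Hence the word is good.

It follows that every successor of a pair in $\mathcal G$ has a good word. If $I\ge2$, take the tail of the word. If $I=1$, apply what was just proved.

\smallskip\noindent\textbf{Step 3: The CBF.}
For a state $x'$, define
\[
H(x'):=\max_{\substack{(x,a)\in\mathcal G\\ \sigma\in[0,\Delta]}}
\Big[r+\frac{\rho\sigma}{2}-\|x'-x-\sigma\hat F(x,a)\|\Big],
\]
and let $h^*:=\min\{H,0\}$. This function is $1$-Lipschitz. The grid state nearest to a point of $h_{\ge0}$ has a good word by Step~2, so $h^*_{\ge0}\supseteq h_{\ge0}$. Whenever the bracket is at least $-2r$, we have $\|x'-x\|\le2M\Delta$. Since $\ell(x)\ge\delta/2-r>2M\Delta$, this shows that $h^*_{\ge-r}\subseteq K$.

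Let $H(x')\ge-r$, and choose a maximizer $(x,a,\sigma)$. Apply the input $a$, and let $\sigma$ advance at unit rate. As long as the bracket exceeds $-2r$, it grows at rate at least
\[
\rho/2-r-2LM\Delta\ge\rho/4 .
\]
It therefore grows at this rate until $\sigma=\Delta$. At that time, the grid state $x^+$ nearest to the current state satisfies
\[
\|x^+-x-\Delta\hat F(x,a)\|\le\rho\Delta/2+5r/2\le\rho\Delta .
\]
Thus $x^+$ is a successor, and $(x^+,a^+)\in\mathcal G$ for some $a^+$. Restart with $(x^+,a^+,0)$, whose bracket is at least $r/2$, and repeat. The resulting input gives, for all $t\ge0$,
\[
h^*(\phi(t,x',u))\ge\min\{0,\,h^*(x')+\rho t/4\}\ge e^{-t}h^*(x').
\]
The last inequality uses $|h^*(x')|\le r\le\rho/4$. Hence $h^*$ is a CBF with margin $r$, and $1/r\le\poly(n)$.

\smallskip\noindent\textbf{Step 4: Size.}
Restricting $\sigma$ to a grid of mesh at most $\eps/(4M)$ changes $H$ by at most $\eps/2$. After this restriction, $H(x')\ge\lambda$ says that there exist $x$, a word and $\sigma$ such that the bracket is at least $\lambda$ and all successor paths pass their tests. All these objects have polynomial length. With the circuits $\hat F,\hat\ell,\hat h$ as part of the input, this is a $\Sigma_2^p$ predicate. Under (a), removing one quantifier at a time gives it polynomial-size circuits. Binary search over $\lambda$ then evaluates $h^*$ within $\eps$.
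\end{proof}

\section{Conclusion and Discussion}\label{sec:end}
We showed that the cost of a safety certificate can come entirely from invariance. In our systems a cube and a replayed input establish safety, while any CBF with margin at least $2^{-n}$ must decide a search problem of our choosing. The gap is exponential in the black-box model. For efficient systems with robustly recurrent sets, a superpolynomial gap exists exactly when $\NP\not\subseteq\Ppoly$.

The results have three limits. First, they are worst-case statements about systems built for the purpose. Second, they say nothing about margins exponentially small in $W$, at which the decayed register can still be read. Third, they concern storing and evaluating a certificate, not discovering one from samples. Theorem~\ref{th:cube} uses the structure of the plant, whereas covering the cube by small cells, as the algorithm of~\cite{liu} would, takes exponentially many. It remains open to find verification methods that exploit the succinctness of recurrence, and to determine whether the gap occurs in mechanical systems.

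\begin{thebibliography}{99}\footnotesize
\bibitem{mitchell} I.~M. Mitchell, A.~M. Bayen, and C.~J. Tomlin, ``A time-dependent Hamilton-Jacobi formulation of reachable sets for continuous dynamic games,'' \emph{IEEE Trans. Autom. Control}, 2005.
\bibitem{ames} A.~D. Ames, S.~Coogan, M.~Egerstedt, G.~Notomista, K.~Sreenath, and P.~Tabuada, ``Control barrier functions: Theory and applications,'' in \emph{Proc. ECC}, 2019.
\bibitem{siegelmann} R.~Siegelmann, F.~Paganini, and E.~Mallada, ``Stability analysis and data-driven verification via recurrent Lyapunov functions,'' arXiv:2608.26447, 2026.
\bibitem{sibai} H.~Sibai and E.~Mallada, ``Recurrence of nonlinear control systems: Entropy and bit rates,'' in \emph{Proc. HSCC}, 2024.
\bibitem{shen} Y.~Shen, H.~Sibai, and E.~Mallada, ``Generalized barrier functions: Integral conditions and recurrent relaxations,'' in \emph{Proc. Allerton Conf.}, 2024.
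\bibitem{liu} J.~Liu and E.~Mallada, ``Recurrent control barrier functions: A path towards nonparametric safety verification,'' in \emph{Proc. IEEE CDC}, 2025, arXiv:2510.02127.
\bibitem{song} Y.~Song, H.~Jang, and H.~Oh, ``Reachability-based approximation of control invariant sets with migrating samples for control barrier function synthesis,'' arXiv:2612.38757, 2026.
\bibitem{chen} Y.~Chen, M.~Jankovic, M.~Santillo, and A.~D. Ames, ``Backup control barrier functions: Formulation and comparative study,'' in \emph{Proc. IEEE CDC}, 2021.
\bibitem{aubin} J.-P. Aubin, \emph{Viability Theory}. Birkh\"auser, 1991.
\bibitem{arora} S.~Arora and B.~Barak, \emph{Computational Complexity: A Modern Approach}. Cambridge Univ. Press, 2009.
\bibitem{mestres} P.~Mestres and J.~Cort\'es, ``Converse theorems for certificates of safety and stability,'' arXiv:2406.14823, 2024.
\bibitem{desa} M.~de~Sa and A.~D. Ames, ``Topological obstructions to the existence of control barrier functions,'' arXiv:2603.18422, 2026.
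\bibitem{villanueva} M.~E. Villanueva and B.~Houska, ``Verifying control invariance of H-polytopes is coNP-complete,'' arXiv:2610.36773, 2026.
\bibitem{tabbara} J.~Liu, I.~Tabbara, H.~Sibai, and E.~Mallada, ``On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity,'' arXiv:2607.18606, 2026.
\bibitem{jovanovic} D.~Jovanovi\'c and B.~Dutertre, ``Property-directed $k$-induction,'' in \emph{Proc. FMCAD}, 2016.
\bibitem{mundici} D.~Mundici, ``Tautologies with a unique Craig interpolant, uniform vs. nonuniform complexity,'' \emph{Ann. Pure Appl. Logic}, 1984.
\bibitem{liberatore} P.~Liberatore, ``The size of MDP factored policies,'' in \emph{Proc. AAAI}, 2002.
\bibitem{branicky} M.~S. Branicky, ``Universal computation and other capabilities of hybrid and continuous dynamical systems,'' \emph{Theoret. Comput. Sci.}, 1995.
\bibitem{nisan} N.~Nisan, S.~Rudich, and M.~Saks, ``Products and help bits in decision trees,'' in \emph{Proc. IEEE FOCS}, 1994.
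\bibitem{tabuada} P.~Tabuada, \emph{Verification and Control of Hybrid Systems: A Symbolic Approach}. Springer, 2009.
\bibitem{ipz} R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, 2001.
\bibitem{wabersich} K.~P. Wabersich and M.~N. Zeilinger, ``A predictive safety filter for learning-based control of constrained nonlinear dynamical systems,'' \emph{Automatica}, 2021.
\bibitem{agrawal} D.~R. Agrawal, R.~Chen, and D.~Panagou, ``gatekeeper: Online safety verification and control for nonlinear systems in dynamic environments,'' \emph{IEEE Trans. Robot.}, 2024.
\end{thebibliography}

\appendix[Proof of Lemma~\ref{lem:random}]
\begin{proof}
Let $N=2^j$, and draw the rows $V(z,\cdot)$ independently. With probability $\frac12$ a row is zero. Otherwise it has a single $1$, in a uniformly random position.

Fix a program and run it on all $N$ inputs in turn. Count it as failing if a run exceeds $N/16$ queries or does not halt. At most $N^2/16$ queries are made in total, and we ignore repeated ones.

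Suppose a row has answered $q$ queries, all with $0$. A new query to it returns $1$ with conditional probability $1/(2N-q)\le1/N$. In a row whose $1$ has been found, this probability is zero. The probability of finding at least $N/2$ ones is therefore at most
\[
\binom{N^2/16}{N/2}N^{-N/2}\le(e/8)^{N/2}.
\]

Suppose instead that fewer are found. At most $N/8$ rows receive more than $N/2$ queries. Hence at least $3N/8$ rows received $q\le N/2$ queries, all answered with $0$. Conditionally on all queries and answers, the rows remain independent and the outputs are fixed. Each of these rows is zero with conditional probability $N/(2N-q)\in[\frac12,\frac23]$. So all outputs are correct with conditional probability at most $(2/3)^{3N/8}$.

The program thus decides solvability with probability at most
\[
(e/8)^{N/2}+(2/3)^{3N/8}\le2^{1-N/5}.
\]
There are fewer than $2^{1+N/16}$ programs of length at most $N/16$. By the union bound, $C(V)\le N/16$ has probability at most $2^{2-11N/80}$, which tends to zero.
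\end{proof}

\end{document}
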